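# AN ELEMENTARY APPROACH TO ERROR BOUNDS FOR GENERATIVE SAMPLING FROM COPULAS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Quasi-random sampling from a copula can be based on a generative adversarial network (GAN). The main theorem of Wang, Huang, Zhou and Liu gives a total variation rate for the distribution learned in this way. We prove that theorem, exactly as stated, in a few lines, but the proof is short because one of its assumptions can never hold. If the generator class is reduced so that the assumption does hold, the statement becomes false. We therefore also prove a corrected theorem, with a faster rate, under a Lipschitz condition and explicit bounds on the networks. Its proof is self-contained apart from Hoeffding's lemma, and needs no network approximation theorem, pseudo-dimension or Pinsker inequality. The central estimate holds for every copula, every latent dimension, and rank-based training data.

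## 1. Introduction

Many quantities in risk management are expectations under a distribution whose dependence is described by a copula $C$. Quasi-Monte Carlo methods apply once uniform points can be mapped to samples from $C$. Cambou et al. (2017) studied such maps for parametric families, and Hofert et al. (2021) learned them with moment matching networks. Wang et al. (2024) instead trained a GAN (Goodfellow et al., 2014). Their Theorem 1 bounds the total variation distance between the learned distribution and $C$, and their bias and variance bounds rest on it.

Several routes to error bounds for GANs are known. Zhou et al. (2023) studied consistency in total variation by combining Pinsker's inequality, the approximation theorem of Shen et al. (2020), and the pseudo-dimension bounds of Bartlett et al. (2019). Puchkin et al. (2024) obtained Jensen–Shannon rates for smooth densities and generators. Huang et al. (2022) treated integral probability metrics, and Kunkel and Trabs (2024) obtained Wasserstein rates for the original GAN loss. Wang et al. (2024) model their assumptions on those of Zhou et al. (2023). We have not seen the supplement containing their proofs, so our comparison of methods is with the route indicated in their main text.

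However, their theorem claims a polynomial rate from continuity alone, and this calls for a closer look. Our results are as follows. (a) The theorem as stated has a proof of a few lines, because its hypotheses are contradictory. (b) After the natural repair of those hypotheses it is false, whatever the training method. (c) A direct argument shows that the GAN learns the histogram of any copula, using only discriminators with $2d+1$ neurons. (d) Under a Lipschitz condition, this gives both conclusions of the original theorem at a faster rate. We stress that (d) is a corrected theorem, whose hypotheses differ from the printed ones.

The argument borrows several ideas. Arora et al. (2017) observed that a small random sample can fool a small discriminator. Yang et al. (2022) and Huang et al. (2022) reproduced discrete distributions from one latent coordinate. Kunkel and Trabs (2024) bounded the GAN loss below by a quadratic expression. Our use of exponential moments is familiar from likelihood theory (e.g., Barron and Cover, 1991), and (b) adapts the slow-rate constructions of Devroye (1983) and Birgé (1986). The simplification comes from testing one histogram cell at a time, on the training sample itself. Neither the optimal discriminator nor the target generator has to be approximated.

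Section 2 fixes notation. Section 3 states and discusses the results, and Section 4 concludes. Complete proofs follow in the Supplementary Materials.

## 2. Preliminaries

### 2.1 Problem Setting and Copulas

Let $d\ge2$. We identify a copula $C$ with a probability measure on $[0,1]^d$ having uniform margins, and write $Pf=\int f\,dP$. The quantity to be estimated is $\mu=C\Psi$.

Let $U_1,\dots,U_N$ be i.i.d. from $C$. The training points are either $u_i=U_i$ or the pseudo-observations
$$u_{ij}=\frac{\text{rank of }U_{ij}\text{ among }U_{1j},\dots,U_{Nj}}{N+1}.$$
The latter can be computed from any sample with copula $C$ and continuous margins. Independently, $z_1,\dots,z_N$ are i.i.d. from an absolutely continuous source distribution $\nu$ on $\mathbb R^k$. The empirical measures of the $U_i$, $u_i$ and $z_i$ are $\Gamma_N$, $P_N$ and $\nu_N$. We write $z^{(j)}$ for the $j$th coordinate of $z$. The letter $c$ denotes constants depending only on $k$ and $d$.

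### 2.2 Discrepancy and Maximal Inequalities

Let $\|P-Q\|_1$ be the total variation norm, which equals the $L_1$ distance between the densities when they exist.

**Definition 1.** Partition $[0,1]^d$ into $m^d$ cubes $A$ of side $1/m$, called cells. The cell discrepancy of two probability measures is
$$\|P-Q\|_{(m)}=\sum_A|P(A)-Q(A)|=2\max_T\{P(T)-Q(T)\},$$
where $T$ ranges over the $2^{m^d}$ unions of cells.

By Jensen's inequality, for $\lambda>0$,
$$E\max_{j\le M}Y_j\le\lambda^{-1}\log\sum_{j\le M}Ee^{\lambda Y_j}.\tag{2.1}$$
Hoeffding's (1963) lemma states that $Ee^{t(Y-EY)}\le e^{t^2/8}$ for $0\le Y\le1$ and $t\in\mathbb R$. Together they give, for i.i.d. $X_i\sim P$, functions $f_1,\dots,f_M$ with values in $[0,1]$, and either choice of sign,
$$E\max_{j\le M}\pm\Big\{\frac1N\sum_{i=1}^Nf_j(X_i)-Pf_j\Big\}\le\sqrt{\frac{\log M}{2N}}.\tag{2.2}$$

### 2.3 Generative Adversarial Networks

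A network of depth $L$ and width $W$ has $L$ hidden layers of $W$ neurons, the Softplus activation $\sigma(x)=\log(1+e^x)$, and an affine output layer. The class $\mathcal G$ consists of the networks $G:\mathbb R^k\to[0,1]^d$ of depth $L_1$ and width $W_1$. The class $\mathcal D$ consists of the networks $D:[0,1]^d\to(0,1)$ of depth $L_2$ and width $W_2$. Wang et al. (2024) also impose supremum norm bounds $B_1,B_2$, which are inactive when $B_1\ge\sqrt d$ and $B_2\ge1$. Theorem 1 allows any such bounds and any activations.

The function $\sigma$ is 1-Lipschitz, and $0\le\sigma(x)-x_+\le1$. Since $\sigma(x)-\sigma(-x)=x$, a network can be deepened without changing its values, using two neurons per output coordinate. We also use
$$s(x)=\sigma(x+1)-\sigma(x),\qquad|s(x)-\mathbf 1\{x>0\}|\le e^{1-|x|}.\tag{2.3}$$
The function $s$ increases strictly from 0 to 1, and the bound follows from the mean value theorem.

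The empirical GAN objective, shifted by $\log4$, is
$$J(G)=\sup_{D\in\mathcal D}\big\{P_N\log(2D)+\nu_N\log(2-2D\circ G)\big\}\in[0,\log4].$$
The trained generator $\hat G\in\mathcal G$ is any measurable choice with $J(\hat G)\le\inf_{\mathcal G}J+1/N$. We put $\hat Q=\hat G_\#\nu$, and $u^{\mathrm Q}$ denotes a draw from $\hat Q$.

## 3. Methodology

### 3.1 The Original Theorem

Wang et al. (2024) make the following assumptions.

- **(A.1)** The target generator $G^*$, which pushes $\nu$ forward to $C$, is bounded and continuous.
- **(A.2)** There are constants $0<C_1\le C_2<\infty$ such that, for every $G\in\mathcal G$, the density ratio $r_G=p_C/(p_C+p_{G_\#\nu})$ is continuous on $[0,1]^d$ with values in $[C_1,C_2]$.
- **(A.3), (A.4)** For $i=1$ and $i=2$ respectively, $L_iW_i\to\infty$ and $W_i^2L_i^2\log(W_i^2L_i^2)\log(B_iN)/N\to0$.

Their rates are
$$a_N=\big(N^{-\frac3{8(k+2)}}+N^{-\frac3{8(d+2)}}\big)(\log N)^{-1/4},$$
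$$b_N=N^{-\frac{1+2k}{4k(k+2)}}(\log N)^{\frac{2+k}{2k}}+N^{-\frac{1+2d}{4d(d+2)}}(\log N)^{\frac{2+d}{2d}}.$$

**Theorem 1** (Wang et al., 2024). *Assume (A.1)–(A.4) and $N^{1/(2+d)}>d(\log N)^{1/d}$. Then $E\|\hat Q-C\|_1=\mathcal O(a_N+b_N)$. For bounded $\Psi$, also $|\mu-E\Psi(u^{\mathrm Q})|=\mathcal O(a_N+b_N)$.*

The proof in Section S1 shows that (A.2) fails for every copula and every architecture. Thus Theorem 1 is true but has no statistical content.

The natural repair is to train over a subclass of $\mathcal G$ on which (A.2) holds. For $k<d$ there is no nonempty subclass of this kind, since a smooth image of $\mathbb R^k$ has Lebesgue measure zero. For $k\ge d$ and standard Gaussian $\nu$, one can take all networks whose output has a continuous density bounded by a large constant. This class satisfies (A.2) for the independence copula. If $W_1\ge2d$, it contains
$$G_s(z)=(s(z^{(1)}),\dots,s(z^{(d)})),$$
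because $s'(x)\asymp e^{-|x|}$ decays more slowly than the normal density. The next result shows that no such repair works.

**Proposition 1.** *Let $k\ge d$, let $\nu$ be standard Gaussian, and let $0<\varepsilon_N\to0$. Let $\mathcal G_N$ be generator classes satisfying (A.2) for the independence copula, and let $\hat G\in\mathcal G_N$ be chosen from the data by any rule. Then there is a copula $C$ for which (A.1) and (A.2) hold and*
$$\limsup_{N\to\infty}\varepsilon_N^{-1}E\|\hat Q-C\|_1=\infty.$$

Taking $\varepsilon_N=a_N+b_N$ and sizes satisfying (A.3) and (A.4) refutes the repaired statement. A rate requires a quantitative form of continuity.

### 3.2 Statistical Error Analysis

We now drop (A.1)–(A.4) and impose two conditions, both under the user's control.

- **(B.1)** $L_1\ge1$, $L_2\ge2$ and $2d\le W_1,W_2\le N$.
- **(B.2)** The classes $\mathcal G$ and $\mathcal D$ are restricted to weights and biases in $[-2R^3,2R^3]$. Here $R\ge N^2$ is such that, for independent $z,z'\sim\nu$,
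$$\Pr(\|z\|_\infty>R)\le N^{-2},\qquad\Pr(|z^{(1)}-z'^{(1)}|<2/R)\le N^{-3}.$$

Every absolutely continuous $\nu$ admits such an $R$. For the standard Gaussian or uniform source and $N\ge k$, one may take $R=4N^3$. Let $S_i\le cW_i^2L_i$ be the number of parameters of each network, and put
$$H_i=S_iL_i\log R,\qquad i=1,2.$$

**Theorem 2.** *Under (B.1) and (B.2), for every copula $C$ and all integers $k,m\ge1$,*
$$E\|\hat Q-C\|_{(m)}\le c\Delta_m,\qquad\Delta_m=\sqrt{\frac{m^dH_2}{W_1}}+\sqrt{\frac{H_1}N}.$$

Theorem 2 contains all the statistical work, and it assumes nothing about $C$. Regularity is needed only to pass from cells to densities. Set
$$m=\big\lceil(W_1/H_2)^{1/(d+2)}\big\rceil,\qquad\rho_N=(H_2/W_1)^{1/(d+2)}+(H_1/N)^{1/2}.$$

**Theorem 3.** *Assume (B.1) and (B.2).*

1. *If, almost surely, $r_{\hat G}=dC/d(C+\hat Q)$ has a $K$-Lipschitz version on $[0,1]^d$, then*
$$E\|\hat Q-C\|_1\le c(1+K)\rho_N,\qquad|\mu-E\Psi(u^{\mathrm Q})|\le c(1+K)\|\Psi\|_\infty\rho_N.$$
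2. *Let $\tilde Q$ be the distribution obtained by replacing $u^{\mathrm Q}$ with a uniform point of its cell. If $C$ has a $K$-Lipschitz density, then both bounds in (1) hold for $\tilde Q$, with no condition on $\hat G$.*
3. *If $\Psi$ is $K$-Lipschitz, then $E|\mu-\hat Q\Psi|\le c(\|\Psi\|_\infty+K)\rho_N$ for every copula, with no condition on $\hat G$.*

To compare rates, take $W_1=\lceil N^{2/5}\rceil$. Let $L_1,L_2,W_2$ and $\log R$ be bounded by powers of $\log N$, with $L_2W_2\to\infty$. Then (A.3) and (A.4) hold and, since $d\ge2$ and $2/5>3/8$,
$$\rho_N\le N^{-\frac2{5(d+2)}+o(1)}=o(a_N).$$
Part (1) therefore gives both conclusions of Theorem 1, with a better exponent that does not depend on $k$. It uses neither (A.1) nor the constants $C_1,C_2$. Outside the range of (A.3), the choice $L_1=1$, $W_1=\lceil N^{(d+2)/(d+4)}\rceil$ gives $\rho_N\le N^{-1/(d+4)+o(1)}$.

Parts (2) and (3) apply even when $k<d$. In that case $\|\hat Q-C\|_1=2$ for every absolutely continuous $C$, so some smoothing, as in (2), is unavoidable. The condition in (1) can also be enforced by restricting the class.

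**Proposition 2.** *Let $u_i=U_i$, and let $\mathcal G_0\subset\mathcal G$ be a nonrandom subclass containing some $G_0$ with $\|G_{0\#}\nu-C\|_1\le H_2/W_1$. Then Theorems 2 and 3 remain true when $\hat G$ is trained over $\mathcal G_0$.*

For example, let $k=d$, let $C$ be the independence copula, and let $\nu$ have independent coordinates with distribution function $s$. Let $\mathcal G_0$ consist of all members of $\mathcal G$ whose output has a $K$-Lipschitz density. It contains $G_s$, which generates $C$ exactly, and every $r_G$ with $G\in\mathcal G_0$ is $K$-Lipschitz. Thus these hypotheses, unlike (A.2), can be met.

## 4. Concluding Remarks

The theorem of Wang et al. (2024) is vacuous as printed, and false once its generator class is reduced to satisfy (A.2). Its conclusions nevertheless follow from an elementary argument after three changes: a Lipschitz condition replaces continuity, the network sizes are specified, and the weights are bounded.

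Two questions are left open. First, we do not know whether the weight bound can be removed for Softplus networks at the same rate. Second, we do not know when a minimizer over the whole class satisfies the condition in Theorem 3(1). Parts (2) and (3) do not depend on the answer. We have not re-examined the quadrature terms in the later theorems of Wang et al. (2024).

## Supplementary Materials

### S1. Proof of Theorem 1

Assumption (A.2) gives $C_1\,G_\#\nu\le C$ for every $G\in\mathcal G$. Take any $G\in\mathcal G$ and multiply its first weight matrix by $t\in[0,1]$. The resulting network $G_t(z)=G(tz)$ is again in $\mathcal G$. At $t=0$ its output is constant, so $C_1\le C(\{G(0)\})=0$, because $C$ has uniform margins. The hypotheses are therefore contradictory, and the theorem holds. ∎

Discarding networks without a density does not help. For Gaussian $\nu$, if $G_\#\nu$ has a density, then so does $G_{t\#}\nu$ for each $t>0$. The slab $\{x:|x^{(1)}-G(0)^{(1)}|<C_1/4\}$ has $C$-measure at most $C_1/2$, while its $G_{t\#}\nu$-measure tends to 1 as $t\downarrow0$.

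### S2. Proof of Proposition 1

Choose $N_1<N_2<\cdots$ with $\varepsilon_{N_j}\le8^{-j}$. Split $I_j=[2^{-j},2^{1-j}]$ into $N_j$ equal intervals $I$, and give each a sign $\xi_I$. On $I$, let $g_\xi$ be $\xi_I$ times one full period of a sine wave of amplitude $2^{-j}$. Put $g_\xi(0)=0$. Then
$$p_\xi(x)=1+g_\xi(x^{(1)})\sin(2\pi x^{(2)})$$
is a continuous copula density with values in $[1/2,3/2]$.

Each $p_\xi$ satisfies (A.1). Indeed, the map that replaces $x^{(2)}$ by its conditional distribution function given $x^{(1)}$ is a continuous bijection of the cube, hence a homeomorphism. Its inverse, applied to the normal distribution functions of $z^{(1)},\dots,z^{(d)}$, is a bounded continuous generator.

Each $p_\xi$ also satisfies (A.2). If $q$ is the output density of a member of $\mathcal G_N$, then $1/(1+q)$ is continuous and at least $C_1$. Hence $p_\xi/(p_\xi+q)$ is continuous with values in $[C_1/2,1]$.

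Write $\hat p_N$ for the density of $\hat Q$, and $E_\xi$ for expectation when the copula density is $p_\xi$. Define
$$e_j(\xi)=4^jE_\xi\int_{x^{(1)}\in I_j}\min\{|\hat p_{N_j}-p_\xi|,\,2^{1-j}\}\,dx\in[0,2].$$
Let $\xi$ and $\xi'$ differ only at one $I\subset I_j$. With probability at least $1-N_j|I|\ge1/2$, none of the $N_j$ observations has its first coordinate in $I$. Restricted to that event, the two laws of the data coincide. For any value of $\hat p_{N_j}$, the two truncated errors sum to at least $|p_\xi-p_{\xi'}|$, and
$$\int_{x^{(1)}\in I}|p_\xi-p_{\xi'}|\,dx=2^{1-j}|I|(2/\pi)^2.$$
So the two expected truncated errors over $\{x^{(1)}\in I\}$ have average at least $(2/\pi^2)2^{-j}|I|$.

Now let the signs be independent and uniform. Summing over $I$ shows that the mean of $e_j(\xi)$ is at least $2/\pi^2$. Since $e_j\le2$, the reverse Fatou lemma gives a $\xi$ with $\limsup_je_j(\xi)>0$. For this $\xi$,
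$$\varepsilon_{N_j}^{-1}E_\xi\|\hat p_{N_j}-p_\xi\|_1\ge2^je_j(\xi)$$
is unbounded. ∎

### S3. Proof of Theorem 2

Lemma 1 is the usual discretization of the parameters. Lemma 2 shows that the minimal loss is small, and Lemma 3 shows that a small loss forces agreement on every cell.

**Lemma 1.** *There are subsets $\mathcal G'\subset\mathcal G$ and $\mathcal D'\subset\mathcal D$, of sizes at most $e^{cH_1}$ and $e^{cH_2}$, that approximate every member of their class within $1/N$ in each coordinate, uniformly over inputs with $\|\cdot\|_\infty\le R$. Every $D\in\mathcal D$ is $e^{cH_2}$-Lipschitz for $\|\cdot\|_\infty$.*

*Proof.* Consider either class, with width $W$, depth $L$ and $S$ parameters. Put $\kappa=2R^3(W+k+2)\le cR^4$. Each layer is $\kappa$-Lipschitz, which proves the last assertion.

By induction, the output $x_l$ of layer $l$ satisfies $1+\|x_l\|_\infty\le2R\kappa^l$. If every parameter moves by at most $\eta$, the change $\delta_l$ in $x_l$ satisfies $\delta_l\le\kappa\delta_{l-1}+2R\eta\kappa^l$. Hence
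$$\delta_{L+1}\le2(L+1)R\eta\kappa^{L+1}\le\eta R^{cL}.$$
Cut the parameter cube into subcubes of side at most $\eta=R^{-cL}/N$. The logarithm of their number is at most $cSL\log R$. Keep one member of the class from each subcube that contains one. ∎

**Lemma 2.** $EJ(\hat G)\le cH_2/W_1$.

*Proof.* Since $J\le\log4$ and $H_2/W_1\ge1/N$, we may assume that $H_2\le W_1$ and that $N$ is large. We may also discard an event of probability $2/N$. By (B.2), we can therefore fix data for which the $z_i^{(1)}$ lie in $[-R,R]$ and are pairwise at least $2/R$ apart.

Order the $z_i$ by first coordinate, and split them into $\ell=\lfloor W_1/2\rfloor$ consecutive blocks of nearly equal size. Block $j$ holds a fraction $\pi_j\le2/\ell$ of the points. Let $t_1<\dots<t_{\ell-1}$ be the midpoints of the gaps between blocks. Draw $y_1,\dots,y_\ell$ independently from $P_N$, and set
$$\bar G(z)=y_1+\sum_{j<\ell}(y_{j+1}-y_j)\,s\big(R^2(z^{(1)}-t_j)\big).$$
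This is a convex combination of the $y_j$. It uses fewer than $W_1$ neurons, with parameters bounded by $2R^3$, so $\bar G\in\mathcal G$.

By (2.3), $\|\bar G(z_i)-y_j\|_\infty\le Ne^{1-R}$ for $z_i$ in block $j$. Since $H_2\le N$ and $R\ge N^2$, Lemma 1 gives $|D(\bar G(z_i))-D(y_j)|\le1/N$ for all $D\in\mathcal D$. Thus, with $\epsilon=2/N$,
$$J(\bar G)\le\max_{D\in\mathcal D'}Y_D,\qquad Y_D=P_N\log(2D+2\epsilon)+\sum_j\pi_j\log\{2-2D(y_j)+2\epsilon\}.$$

Take $\lambda=\ell/2$, so that $\lambda\pi_j\le1$, and write $\theta=P_ND$. The $y_j$ are independent, and the functions $\log x$ and $x^{\lambda\pi_j}$ are concave. Therefore
$$E_ye^{\lambda Y_D}\le\{4(\theta+\epsilon)(1-\theta+\epsilon)\}^\lambda\le(1+2\epsilon)^{2\lambda}.$$
By (2.1), $E_y\max_{\mathcal D'}Y_D\le cH_2/\lambda+4\epsilon\le cH_2/W_1$. Some choice of the $y_j$ therefore has $J(\bar G)\le cH_2/W_1$, and $J(\hat G)\le J(\bar G)+1/N$. ∎

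Let $N^{-1/2}\le\tau\le1/(2m)$. For a cell $A$, let $A^-=\prod_j[\alpha_j,\beta_j]$ be obtained by moving each face inward by $\tau$. Define
$$h_A(x)=\Big(1-\frac1\tau\sum_{j=1}^d\big\{(\alpha_j-x^{(j)})_++(x^{(j)}-\beta_j)_+\big\}\Big)_+.$$
Then $\mathbf 1_{A^-}\le h_A\le\mathbf 1_A$. For a union of cells $T$, the function $h_T=\sum_{A\subset T}h_A=\max_{A\subset T}h_A$ takes values in $[0,1]$ and is $\tau^{-1}$-Lipschitz for the $\ell_1$ norm.

**Lemma 3.** *For every $G\in\mathcal G$,*
$$\sum_A|P_Nh_A-\nu_N(h_A\circ G)|\le\sqrt{8m^d\{J(G)+4/N\}}.$$

*Proof.* Replace each $x_+$ in $h_A$ by $\sigma(R^2x)/R^2$. This gives a network $\tilde h_A$ with $2d+1$ neurons in two hidden layers, and $|\tilde h_A-h_A|\le(1+2d/\tau)/R^2\le1/N$. For $|t|\le1/2$, the function $D=(1+t\tilde h_A)/2$ belongs to $\mathcal D$. Replacing $\tilde h_A$ by $h_A$ changes each of $\log(1\pm t\tilde h_A)$ by at most $2/N$.

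Put $p_A=P_Nh_A$ and $q_A=\nu_N(h_A\circ G)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $h_A^2\le h_A$, we get
$$J(G)+4/N\ge t(p_A-q_A)-t^2(p_A+q_A).$$
Choose $t=(p_A-q_A)/\{2(p_A+q_A)\}$, the case $p_A=q_A=0$ being trivial. Then
$$(p_A-q_A)^2\le4(p_A+q_A)\{J(G)+4/N\}.$$
Since $\sum_A(p_A+q_A)\le2$, the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2.* We may assume $\Delta_m\le1$. Take $\tau=m^{-1/2}N^{-1/4}$. Since $d\ge2$, $H_1\ge W_1$ and $H_2\ge1$,
$$m\tau=\frac1{\tau\sqrt N}\le\Big(\frac{m^d}N\Big)^{1/4}\le\frac{\Delta_m}2.\tag{S.1}$$
In particular, $\tau$ lies in the required range, and $\sqrt{m^d/N}\le\Delta_m$.

Because $C$ has uniform margins, the complement of $\bigcup_AA^-$ has $C$-measure at most $2dm\tau$. Writing $\hat Q_N=\hat G_\#\nu_N$, we obtain
$$C(T)-\hat Q(T)\le2dm\tau+(C-\Gamma_N)h_T+(\Gamma_N-P_N)h_T+(P_N-\hat Q_N)h_T+(\hat Q_N-\hat Q)h_T.$$
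We bound the expected maximum over $T$ of each of the last four terms.

(i) By (2.2), the first is at most $\sqrt{m^d/N}$.

(ii) The second vanishes if $u_i=U_i$. For pseudo-observations, recall that the $r$th uniform order statistic has mean $r/(N+1)$ and variance at most $1/(4N)$. The Lipschitz property of $h_T$ gives the bound
$$\frac1{\tau N}\sum_{j=1}^dE\sum_{i=1}^N|U_{ij}-u_{ij}|\le\frac d{2\tau\sqrt N}.$$

(iii) By Lemmas 2 and 3 and Jensen's inequality, the third is at most $c\sqrt{m^dH_2/W_1}$.

(iv) The fourth term equals $(\nu_N-\nu)(h_T\circ\hat G)$. Replacing $\hat G$ by its approximation in $\mathcal G'$ changes the integrand by at most $d/(\tau N)+\mathbf 1\{\|z\|_\infty>R\}$. Applying (2.2) to the functions $h_T\circ G$ with $G\in\mathcal G'$ gives the bound
$$c\sqrt{\frac{m^d+H_1}N}+\frac{2d}{\tau N}+\frac2{N^2}.$$

By (S.1), each of these bounds, and also $2dm\tau$, is at most $c\Delta_m$. ∎

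### S4. Proof of Theorem 3

For the stated $m$,
$$E\|\hat Q-C\|_{(m)}+1/m\le c\rho_N.\tag{S.2}$$
This is trivial if $H_2>W_1$. Otherwise $m\le2(W_1/H_2)^{1/(d+2)}$, and it follows from Theorem 2.

(1) We have $d(C-\hat Q)=(2r_{\hat G}-1)\,d(C+\hat Q)$. On a cell $A$ where $2r_{\hat G}-1$ does not change sign, $|C-\hat Q|(A)=|C(A)-\hat Q(A)|$. On every other cell, $|2r_{\hat G}-1|\le2K\sqrt d/m$. Hence
$$\|\hat Q-C\|_1\le\|\hat Q-C\|_{(m)}+4K\sqrt d/m.$$
Also $|\mu-\hat Q\Psi|\le\|\Psi\|_\infty\|\hat Q-C\|_1$.

(2) The density of $C$ differs from its cell averages by at most $K\sqrt d/m$. Hence $\|\tilde Q-C\|_1\le\|\hat Q-C\|_{(m)}+K\sqrt d/m$, and the bound for $\Psi$ follows as in (1).

(3) Replacing $\Psi$ on each cell by its value at the centre gives
$$|\mu-\hat Q\Psi|\le\|\Psi\|_\infty\|\hat Q-C\|_{(m)}+2K\sqrt d/m.$$

In each case, take expectations and apply (S.2). ∎

### S5. Proof of Proposition 2

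The minimizing property of $\hat G$ was used only in Lemma 2, so it suffices to show that $EJ(G_0)\le cH_2/W_1$. Put $Q_0=G_{0\#}\nu$ and $\epsilon=1/N$. Then $J(G_0)\le\max_{D\in\mathcal D'}Y_D$, where now
$$Y_D=P_N\log(2D+2\epsilon)+\nu_N\log(2-2D\circ G_0+2\epsilon).$$
By independence,
$$Ee^{NY_D}=\{4(CD+\epsilon)(1-Q_0D+\epsilon)\}^N\le(1+\|C-Q_0\|_1+2\epsilon)^{2N}.$$
Inequality (2.1) gives $EJ(G_0)\le cH_2/N+2\|C-Q_0\|_1+4/N\le cH_2/W_1$. ∎
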